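# Adaptive Resilient Control of DC Microgrids Under Polynomial FDI Attacks of Matching Degree: A Sharp Settling Limit at Order 13

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Rajabinezhad, Beg and Zuo defend DC microgrids against attacks growing like $t^\gamma$ with an adaptive gain of order $\gamma$. They state that the regulation error is ultimately bounded, and their case study shows it settling to a constant. This letter determines how far boundedness can be strengthened. We use their consensus model with any leader-rooted digraph, any positive tuning parameters and nonnegative initial controller states, and let every converter receive an attack asymptotic to a nonzero multiple of $t^\gamma$. The error never tends to zero, and its only possible limit obeys an explicit cube-root law. It settles from all these initial states if $\gamma\le7$, and from a nonempty open set of them at late initial times if $\gamma\le13$. For every $\gamma\ge14$, it settles only from a set of measure zero. We also find the best ultimate bound as $\gamma\to\infty$, including its constant. Replacing the squared error in the tuning law by its absolute value restores settling at every order, and no larger exponent does.

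**Index Terms**—Adaptive control, DC microgrids, performance limits, unbounded attacks.

## I. Introduction

Secondary control restores the voltage of a droop-controlled DC microgrid and divides the load among its converters. In a distributed implementation, each converter integrates an error formed from its neighbors' data. A false data injection (FDI) attack on this integrator can grow without bound, and a fixed coupling gain cannot contain it. A natural defense lets the error drive the gain upward. Its value depends on how much error remains and on whether that error comes to rest.

The defenses in [2], [3] treat unbounded attacks with bounded first derivatives. Wang *et al.* [1] introduce a gain of order $\gamma$ and state that the error is uniformly ultimately bounded (UUB) under attacks of size $O(t^\gamma)$. In their case study, $\gamma=2$ and the voltages and currents settle. Later work states UUB results for exponentially growing attacks with other gain laws [4], [5], and remarks that the order $\gamma$ may be taken large [4, Remark 2]. To our knowledge, neither the limiting error of the protocol in [1] nor a lower bound on it has been determined.

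This letter studies that protocol when every converter receives an attack of degree $\gamma$, as in the case study of [1]. Its contributions are: i) the only possible limiting error is computed, and 13 is shown to be the largest order at which a set of initial states of positive measure can settle, whatever the network and tuning; ii) the best ultimate bound is found exactly for $\gamma\le7$ and with its sharp constant as $\gamma\to\infty$; and iii) among tuning exponents $m\ge1$, only $m=1$ gives settling at all orders. We do not decide whether *all* initial states settle when $8\le\gamma\le13$.

The proofs reduce the network to one Emden–Fowler equation per converter, which in logarithmic time is a feedback chain of Goodwin type [6]. Kozlov [7] and Astashova [8], [9] found a related loss of power-law behavior at high order for blow-up solutions of $y^{(n)}=y^k$, $k>1$. Our equation has a negative exponent and a different threshold. The global convergence argument combines Volterra's logarithmic function with the secant criterion, following Arcak and Sontag [10]. The error peaks we construct resemble bursting in adaptive control [11]. Boundedness is proved directly, without using Theorem 1 of [1].

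## II. Limits of the Attack-Resilient Controller

Let $N$ converters communicate over a weighted digraph with Laplacian $\mathcal L$ and diagonal pinning matrix $\mathcal G\ge0$, and put $H=\mathcal L+\mathcal G$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. The converter index $i$ is omitted in local calculations.

We take the error model of [1] as given:

$$\dot\varepsilon=u+\delta,\qquad \zeta=-H\varepsilon. \tag{1}$$

Here $\varepsilon_i=V_i+R_i^{\rm vir}I_i-\Theta_{\rm ref}$ is the regulation error, $\zeta_i$ is the neighborhood error, and $\delta_i$ is the attack. Fix an integer $\gamma\ge1$.

***Assumption 1:*** Each $\delta_i$ is piecewise continuous on $[0,\infty)$, and $\delta_i(t)/t^\gamma\to\kappa_i\ne0$.

The protocol is

$$u_i=k_i\zeta_i,\qquad k_i=\sum_{\mu=0}^{\gamma}\xi_i^{(\mu)}, \tag{2}$$

$$\xi_i^{(\gamma)}=\alpha_i\big(|\zeta_i|^m-\upsilon_i\eta_i\big),\qquad \hat\xi_i^{(\gamma)}=\rho_i\eta_i,\qquad \eta_i=\xi_i^{(\gamma-1)}-\hat\xi_i^{(\gamma-1)}, \tag{3}$$

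with arbitrary $\alpha_i,\upsilon_i,\rho_i>0$ and $m\ge1$. The design in [1] is $m=2$.

***Assumption 2:*** Every converter is reachable from the leader by a directed path.

Then $H$ is a nonsingular M-matrix. Hence $h=H^{-T}\mathbf 1_N$ is positive, and $\Pi H+H^T\Pi$ is positive definite for some positive diagonal $\Pi=\operatorname{diag}(p_i)$ [12, Ch. 6]. Write $\|e\|_h=\sum_i h_i|e_i|$. Since the off-diagonal entries of $H$ are nonpositive, for $d_i\ge0$ we have

$$\dot e=-H\operatorname{diag}(d_i)e+f\quad\Longrightarrow\quad \frac{d}{dt}\|e\|_h\le-\sum_i d_i|e_i|+\|f\|_h. \tag{4}$$

Derivatives of norms are taken from the right.

***Definition 1:*** The state consists of $\zeta_i,\xi_i,\dots,\xi_i^{(\gamma-1)},\hat\xi_i^{(\gamma-1)}$ for all $i$. It is *admissible* if $\xi_i,\dots,\xi_i^{(\gamma-1)}$, $\hat\xi_i^{(\gamma-1)}$ and $\eta_i$ are nonnegative. A solution is admissible if it starts from such a state at some $t_0\ge0$. It *settles* if $\varepsilon(t)$ has a finite limit.

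Define

$$\lambda_i=\alpha_i\upsilon_i+\rho_i,\qquad \bar\alpha_i=\frac{\alpha_i\rho_i}{\lambda_i},\qquad \zeta_i^*=-\operatorname{sgn}(\kappa_i)\Big(\frac{\gamma!\,|\kappa_i|}{\bar\alpha_i}\Big)^{1/(m+1)}. \tag{5}$$

The first result locates the order at which settling is lost.

***Theorem 1:*** Let Assumptions 1 and 2 hold, and let $m=2$.

(a) Every admissible solution exists for all $t\ge t_0$ and has bounded $\varepsilon$. For each $i$,
$$\liminf_{t\to\infty}\zeta_i/\zeta_i^*>0,\qquad \limsup_{t\to\infty}\zeta_i/\zeta_i^*\ge1.$$
It settles if and only if all these upper limits equal 1, and then $\varepsilon\to-H^{-1}\zeta^*$.

(b) If $\gamma\le7$, every admissible solution settles.

(c) If $\gamma\le13$, then for every sufficiently large $t_0$, the solutions from a nonempty open set of admissible states settle.

(d) If $\gamma\ge14$, then for every $t_0$, the admissible states whose solutions settle have Lebesgue measure zero.

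***Proof:*** We keep $m\ge1$ general until Step 7. Put $w=|\zeta|^m$ at each converter. Then
$$\dot\eta=\alpha w-\lambda\eta=\xi^{(\gamma)}-\rho\eta,$$
so admissibility is preserved in forward time.

*Step 1: A growth estimate.* Let $\vartheta=m/(m+1)$ and $Z=|u|+\eta^{1/\vartheta}$. Admissibility gives $\xi^{(\gamma)}\le\min\{k,\alpha w\}$. Since $|u|=|k|w^{1/m}$, it follows that $\xi^{(\gamma)}\le C|u|^\vartheta$. By (3), $|\zeta|\le CZ^{1/(m+1)}$.

Put $\Sigma=\sum_{\mu<\gamma}\xi^{(\mu)}\ge0$ and $b=k-\alpha w=\Sigma-\alpha\upsilon\eta$. Both $|b|$ and $|\dot b|$ are at most $C(\alpha w+\Sigma+\eta)$, and
$$(\alpha w+\Sigma+\eta)\zeta^2\le|u||\zeta|+C\eta\zeta^2\le CZ^{(m+2)/(m+1)}.$$
Let $\rho_0=\min_i\rho_i$ and
$$E=\sum_i p_i\Big(\frac{\alpha_i|\zeta_i|^{m+2}}{m+2}+\frac{b_i\zeta_i^2}{2}\Big).$$
Its derivative is $-u^T\Pi H(u+\delta)+\frac12\sum_i p_i\dot b_i\zeta_i^2$. Therefore
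$$\dot E+\rho_0E\le-c|u|^2+C|\delta|^2+C\sum_i Z_i^{(m+2)/(m+1)}.$$

From $\dot\eta\le C|u|^\vartheta-\rho\eta$ and Young's inequality,
$$\frac{d}{dt}\eta^{2/\vartheta}\le Cu^2-2\rho\,\eta^{2/\vartheta}.$$
Set $W=E+\sigma\sum_i\eta_i^{2/\vartheta}$ with $\sigma>0$ small. Since $(m+2)/(m+1)<2$,
$$\dot W+\rho_0W\le\sum_i\big(CZ_i^{(m+2)/(m+1)}-cZ_i^2\big)+C|\delta|^2\le C(1+|\delta|^2).$$
Also, $b\ge-\alpha\upsilon\eta$ and Young's inequality give
$$W\ge c\sum_i\big(|\zeta_i|^{m+2}+\eta_i^{2/\vartheta}\big)-C.$$
The controller is a linear system driven by $w$, so the solution is global. Moreover, $W\le Ct^{2\gamma}$ for large $t$, whence $\zeta=O(t^\gamma)$ and $\eta=o(t^\gamma)$.

*Step 2: Boundedness.* There are linear coordinates $\eta,q_1,\dots,q_\gamma$ for each controller such that

$$\dot q_1=\bar\alpha w,\qquad \dot q_j=q_{j-1}\ \ (j\ge2),\qquad q_j-\xi^{(\gamma-j)}\in\operatorname{span}\{\eta,q_1,\dots,q_{j-1}\}. \tag{6}$$

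Indeed, take $q_1=\hat\xi^{(\gamma-1)}+(\rho/\lambda)\eta$. Obtain $q_{j+1}$ by replacing each term of $q_j$ by its antiderivative, using $\eta=\frac d{dt}(q_1/\rho-\eta/\lambda)$.

Integrating (1) and using Step 1 gives $\int_{t/2}^t|u_i|\ge ct^{\gamma+1}$ for large $t$. In particular, the nondecreasing function $q_1$ is eventually positive. By (6) and $\eta\le Cq_1$, we have $|k|\le\alpha w+Ct^{\gamma-1}q_1(t)$ on $[t/2,t]$. Using $\int_{t/2}^t w\le Cq_1(t)$, $\zeta=O(t^\gamma)$ and Hölder's inequality,
$$ct^{\gamma+1}\le\int_{t/2}^t|k\zeta|\le Ct^{\gamma+1}\Big[\frac{q_1(t)}t+\Big(\frac{q_1(t)}t\Big)^{1+1/m}\Big].$$

Thus $\xi^{(\gamma-1)}\ge q_1\ge ct$ eventually. Integration gives $q_j\ge ct^j$ and $k\ge\xi-\alpha\upsilon\eta\ge ct^\gamma$. Now (4) yields
$$\frac d{dt}\|\zeta\|_h\le t^\gamma(C-c\|\zeta\|_h).$$
Hence $\zeta,\varepsilon,\eta$ are bounded, and $ct^j\le q_j\le Ct^j$ for large $t$.

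*Step 3: Reduction to one equation per converter.* Define
$$x_0=|\zeta/\zeta^*|^m,\qquad x_j=\frac{j!\,q_j}{\bar\alpha|\zeta^*|^m t^j},\qquad e=\zeta-\frac{\zeta^*}{x_\gamma},\qquad \beta=-\frac{\kappa}{\zeta^*}>0,$$
and write $x=(x_1,\dots,x_\gamma)$. By (5) and (6), $k=\beta t^\gamma(x_\gamma+R)$, where $R$ is a linear form in $\eta,x_0,\dots,x_{\gamma-1}$ with coefficients $O(1/t)$. Consequently,

$$u+\delta=t^\gamma\big(\beta x_\gamma e+\beta R\zeta+\delta/t^\gamma-\kappa\big), \tag{7}$$

$$t\dot x_j=j(x_{j-1}-x_j)\quad(1\le j\le\gamma),\qquad x_0=\theta(t)\,x_\gamma^{-m}, \tag{8}$$

where $\theta=|1+ex_\gamma/\zeta^*|^m$.

Consider any region where, at all converters, $x,\zeta,\eta$ are bounded and $x_\gamma$ has a positive lower bound. There $\dot x_\gamma=O(1/t)$, so (4) and (7) give

$$\frac d{dt}\|e\|_h\le t^\gamma\big(-c\|e\|_h+o(1)\big), \tag{9}$$

uniformly over solutions in the region. This has two consequences.

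**(R1)** Every admissible solution satisfies $e\to0$, so $\theta\to1$ and $\zeta/\zeta^*-1/x_\gamma\to0$. Call a solution of (8) *entire* if it has $\theta\equiv1$, is defined for all $t>0$, and stays in a compact subset of $(0,\infty)^\gamma$. By Step 2 and the Arzelà–Ascoli theorem, every sequence $T_l\to\infty$ has a subsequence along which $x(T_l\,\cdot)$ converges locally uniformly to an entire solution.

**(R2)** Let $O\subset(0,\infty)^\gamma$ and $\mathcal K\subset\{x_\gamma>0\}$ be compact, and let $0<\sigma<1$. Suppose that, for every continuous $\theta$ with $|\theta-1|\le\sigma$, solutions of (8) starting in $O$ stay in $\mathcal K$. Then there is $r>0$ with the following property for all large $t_0$. Every state with $\|e\|_h<r$, and with $x\in O$ and $0\le\eta\le1$ at each converter, is admissible, and its solution satisfies $|\theta_i-1|\le\sigma$ for all $i$ and $t\ge t_0$.

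To prove (R2), note that $\xi^{(\gamma-j)}=q_j+O(t_0^{j-1})$ and $q_j\ge ct_0^j$, which gives admissibility. Choose $r$ so that $x\in\mathcal K$ and $\|e\|_h\le r$ imply $|\theta-1|<\sigma$. As long as $\|e\|_h\le r$ and all $|\theta_i-1|\le\sigma$, each $x$ lies in $\mathcal K$, and $\zeta,\eta$ are bounded independently of $t_0$. For large $t_0$, (9) makes $\|e\|_h$ decrease whenever it lies in $[r/2,r]$. Both inequalities therefore stay strict.

Part (a) now follows. Let $L=\limsup\zeta/\zeta^*=\limsup1/x_\gamma$. By (8), $\limsup x_j\le\limsup x_{j-1}$, so
$$1/L=\liminf x_\gamma\le\limsup x_\gamma\le L^m.$$
Hence $L\ge1$ and $\liminf\zeta/\zeta^*\ge L^{-m}$, and $L=1$ forces $\zeta\to\zeta^*$. Conversely, if $\zeta$ converges, then every $x_j\to L^m$. Thus $1/L=L^m$ and $L=1$.

*Step 4: Global settling.* Suppose that

$$m^{1/\gamma}\cos(\pi/\gamma)<1. \tag{10}$$

On an entire solution, put $v_j=t\dot x_j/x_j$ for $0\le j\le\gamma$ and $r_j=x_{j-1}/x_j$ for $j\ge1$. Then $v_j=j(r_j-1)$ for $j\ge1$, and $v_0=-mv_\gamma$. Set $y_j=m^{j/\gamma}v_j$, so that $y_0=-y_\gamma$, and let
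$$V=\sum_{j=1}^\gamma j\,m^{2j/\gamma}(r_j-1-\ln r_j).$$
Since $t\dot r_j/r_j=v_{j-1}-v_j$,
$$t\dot V=\sum_{j=1}^\gamma\big(m^{1/\gamma}y_jy_{j-1}-y_j^2\big)\le-\big(1-m^{1/\gamma}\cos(\pi/\gamma)\big)\sum_{j=1}^\gamma y_j^2\le-cV.$$
The first inequality holds because $(y_1,\dots,y_\gamma)\mapsto(-y_\gamma,y_1,\dots,y_{\gamma-1})$ is orthogonal and its eigenvalues are the $\gamma$th roots of $-1$. The second holds because the $r_j$ stay in a compact subset of $(0,\infty)$.

As $V$ is bounded when $t\to0$, it vanishes identically. Hence $x\equiv\mathbf 1$ is the only entire solution. By (R1), every admissible solution settles under (10).

*Step 5: Local settling.* Let $A$ be the Jacobian of the right side of (8) at $x=\mathbf 1$, $\theta=1$. Its eigenvalues are the roots of

$$P_\gamma(s):=\prod_{j=1}^\gamma(1+s/j)=-m. \tag{11}$$

Suppose $A$ is Hurwitz, and let $Q$ be a quadratic Lyapunov function for it, centered at $\mathbf 1$. On a small sublevel set $O$ of $Q$,
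$$t\dot Q\le-cQ+C(\theta-1)^2.$$
So (R2) applies with $\mathcal K=O$ and small $\sigma$. The resulting set of states has nonempty interior. Its solutions remain in $O$ and have $\theta\to1$ by (R1). Hence $Q\to0$, and they settle.

*Step 6: Failure of settling.* Suppose $A$ has an eigenvalue with positive real part. Use $(e,\eta,x)$, now stacked over all converters, as coordinates. Every settling solution tends to $(0,\eta^*,\mathbf 1)$, where $\eta_i^*=\alpha_i|\zeta_i^*|^m/\lambda_i$. For small $\sigma$ and $T\ge1/\sigma$, let $S_T$ be the set of states at time $T$ whose solutions stay within $\sigma$ of this point for all $t\ge T$.

Let $\Delta$ denote the difference of two such solutions. The attack cancels in (7). With constants independent of $\sigma$ and $T$,
$$\begin{aligned}
\tfrac d{dt}\|\Delta e\|_h&\le t^\gamma\big[-c\|\Delta e\|_h+C\sigma(\|\Delta e\|_h+|\Delta\eta|+|\Delta x|)\big],\\
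\tfrac d{dt}|\Delta\eta|&\le-c|\Delta\eta|+C(\|\Delta e\|_h+|\Delta x|),\\
t\,\Delta\dot x&=(I_N\otimes A)\Delta x+O(\|\Delta e\|_h+\sigma|\Delta x|).
\end{aligned}$$

Split $\Delta x=X+Y$, where $X$ belongs to the spectral subspace with positive real parts and $Y$ to the complementary one. For suitable inner-product norms and some $a>0$, the linear part satisfies $t\frac d{dt}|X|\ge4a|X|$ and $t\frac d{dt}|Y|\le a|Y|$. Consider the cone
$$|Y|\le|X|,\qquad \|\Delta e\|_h\le\sqrt\sigma\,|X|,\qquad |\Delta\eta|\le C_0|X|.$$

Choose $C_0$ large and then $\sigma$ small. At nonzero points of the cone, $t\frac d{dt}|X|\ge3a|X|$ and $t\frac d{dt}|Y|\le2a|X|$. On the second face $\|\Delta e\|_h$ strictly decreases, and on the third $|\Delta\eta|$ does. The cone is therefore forward invariant, and a nonzero difference in it grows at least like $t^{3a}$. This is impossible for two solutions from $S_T$.

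Any two points of $S_T$ thus satisfy $|X|\le C'(|Y|+\|\Delta e\|_h+|\Delta\eta|)$ for a fixed $C'$. So $S_T$ lies in a Lipschitz graph of positive codimension and is null. The solution map from time $t_0$ to time $T$ has a locally Lipschitz inverse, so the preimage of $S_T$ is null too. The union of these preimages over large integers $T$ contains every settling initial state.

*Step 7: Location of the roots.* Let $m>1$ and $\phi_\gamma(\omega)=\sum_{j=1}^\gamma\arctan(\omega/j)$. In the closed first quadrant, $|P_\gamma(a+\mathrm i\omega)|$ increases strictly in both $a$ and $\omega$. The level set $|P_\gamma|=m$ is therefore an arc from a point $\mathrm i\omega_0$ to the real axis, along which $a$ increases and $\omega$ decreases.

On this arc, the argument $\sum_j\arctan(\omega/(j+a))$ of $P_\gamma$ decreases continuously from $\phi_\gamma(\omega_0)$ to 0. Roots of (11) occur where it is an odd multiple of $\pi$. We obtain two tests:

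- If $|P_\gamma(\mathrm i\omega)|>m$ and $\phi_\gamma(\omega)<\pi$ for some $\omega>0$, then $A$ is Hurwitz.
- If $|P_\gamma(\mathrm i\omega)|<m$ and $\phi_\gamma(\omega)>\pi$ for some $\omega>0$, then $A$ has an eigenvalue with positive real part.

Now let $m=2$. Both $\phi_\gamma(\omega)$ and $|P_\gamma(\mathrm i\omega)|^2=\prod_j(1+\omega^2/j^2)$ increase with $\gamma$, so each entry below needs only one evaluation.

| Orders $\gamma$ | $\omega$ | $\lvert P_\gamma(\mathrm i\omega)\rvert^2$ | $\phi_\gamma(\omega)$ | Matrix $A$ |
|---|---|---|---|---|
| 8, 9 | $6/5$ | $>4.19$ | $<2.98$ | Hurwitz |
| 10 to 13 | $12/11$ | $>4.007$ | $<3.135$ | Hurwitz |
| 14 to 16 | $16/15$ | $<3.970$ | $>3.146$ | unstable |
| $\ge17$ | $1$ | $<\sinh(\pi)/\pi<3.68$ | $>3.164$ | unstable |

Condition (10) is immediate for $\gamma=1,2$. For $\gamma=3,\dots,7$, the numbers $2\cos^\gamma(\pi/\gamma)$ are at most $0.25,\ 0.5,\ 0.70,\ 0.85,\ 0.97$, respectively. Step 4 thus gives (b), and hence (c) for $\gamma\le7$. The table and Steps 5 and 6 give the rest of (c) and (d). ∎

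The next result measures the cost of the oscillation.

***Definition 2:*** Let $\Lambda_i$ be the supremum of $\limsup_{t\to\infty}|\zeta_i/\zeta_i^*|$ over all admissible solutions, with all initial times. Thus $\Lambda_i|\zeta_i^*|$ is the best asymptotic bound on $|\zeta_i|$ that holds for all of them.

***Theorem 2:*** Let Assumptions 1 and 2 hold, let $m=2$, and put $B=(\gamma+1)(\gamma+2)/2$. Then $1\le\Lambda_i\le B^{1/3}$. All $\Lambda_i$ equal 1 if $\gamma\le7$, and some $\Lambda_i$ exceeds 1 if $\gamma\ge14$. As $\gamma\to\infty$,

$$\Lambda_i=(1+o(1))\Big(\frac{4B}{27}\Big)^{1/3},\qquad \Lambda_i|\zeta_i^*|=\frac{1+o(1)}3\Big(\frac{2(\gamma+2)!\,|\kappa_i|}{\bar\alpha_i}\Big)^{1/3}, \tag{12}$$

uniformly over converters, networks, tuning parameters and attacks.

***Proof:*** Theorem 1 gives $\Lambda_i\ge1$ and the claims for $\gamma\le7$ and $\gamma\ge14$.

*Upper bounds.* By (R1), it suffices to bound $1/x_\gamma$ on entire solutions. Equation (8) reads $\frac d{dt}(t^jx_j)=jt^{j-1}x_{j-1}$. Integrating from 0, the function $F=tx_\gamma$ satisfies

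$$F(t)=\gamma\int_0^t(1-s/t)^{\gamma-1}\frac{s^2}{F(s)^2}\,ds. \tag{13}$$

In particular, $F$ is increasing. Since $\gamma\int_0^1(1-s)^{\gamma-1}s^2ds=1/B$, we get $F(t)^3\ge t^3/B$. Hence $\Lambda_i^3\le B$.

For $0<\nu<1$, put $a=F(\nu t)$. Subtract (13) at $\nu t$ from (13) at $t$, discard the integral over $s>\nu t$, and use $F(s)\le a$ on the rest. This gives
$$F(t)\ge a+\frac{Jt^3}{a^2},\qquad J=\frac{1-\nu^3}{B}-(1-\nu)^\gamma.$$
With $\nu=\gamma^{-1/2}$, we have $BJ\to1$. The arithmetic–geometric mean inequality gives $x_\gamma^3\ge27J/4$, which is the upper bound in (12).

*Lower bound.* In this part, all constants are absolute and $\gamma$ is large. Put
$$\sigma=\gamma^{-1/4},\qquad K=\frac{1+\sigma}{(1-\sigma)^2},\qquad \ell=\gamma B^{1/3},$$
so that $\gamma^5/2\le\ell^3\le\gamma^5$. Consider (8) with any continuous $|\theta-1|\le\sigma$ and with $x_j(t_0)=j$. Then

$$x_j(t)=\frac jt\int_{[0,t]}(1-s/t)^{j-1}\,d\mu(s), \tag{14}$$

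where $\mu$ has an atom of mass $t_0$ at 0 and density $x_0$ on $(t_0,\infty)$. With $f=tx_\gamma/\gamma$, this density is $\theta s^2/(\gamma f)^2$. The solution is global because $f\ge t_0$.

Call $T\ge t_0$ a *return time* if
$$\mu[0,T]=T,\qquad \gamma\int_{[0,T]}s\,d\mu\le\sigma T^2.$$
The time $t_0$ is one. We show that each return time is followed by a peak of $1/x_\gamma$ and then by another return time. Rescaling time and mass by $T$, we may assume $T=1$.

By Bernoulli's inequality, the mass on $[0,1]$ contributes between $1-\sigma$ and 1 to $f(t)$ for $t\ge1$. Inserting $f\ge1-\sigma$ in the density gives

$$1-\sigma\le f(t)\le1+K(t/\ell)^3. \tag{15}$$

At $t=\ell(2K)^{-1/3}$, we obtain the peak

$$1/x_\gamma\ge\big(4B/(27K)\big)^{1/3}. \tag{16}$$

By (15), the density is at least $cs^2/\gamma^2$ on $[1,\ell]$, so $\mu[0,\ell]\ge c_1\gamma^3$. For $t\ge2\gamma$, restrict (14) with $j=\gamma$ to $1\le s\le\min\{t/\gamma,\ell\}$, where $(1-s/t)^{\gamma-1}\ge1/3$. For $t\le2\gamma$, use $f\ge1-\sigma$. Together these give
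$$f(t)\ge c\big(1+\min\{t/\ell,\gamma\}\big)^3,\qquad t\ge1.$$
The density on $[1,\infty)$ is therefore at most $Cs^2\gamma^{-2}[(1+s/\ell)^{-6}+\gamma^{-6}]$. Integrating,
$$\mu[0,t]\le C_1(\gamma^3+t^3\gamma^{-8}),\qquad \int_{[0,t]}s\,d\mu\le C_1(\gamma^3\ell+t^4\gamma^{-8}).$$

Thus $\mu[0,t]-t$ is nonnegative at $t=c_1\gamma^3$ and negative at $t=2C_1\gamma^3$. It vanishes at some $T_1$ between them, where
$$\frac{\gamma}{T_1^2}\int_{[0,T_1]}s\,d\mu\le C\gamma^{-1/3}\le\sigma.$$
So $T_1$ is a return time. By induction, (16) holds at arbitrarily late times.

On $[1,T_1]$, (14) and (15) give $0\le x_j\le\gamma T_1$ and $x_\gamma\ge\gamma/(2T_1)$. The solution therefore stays in a compact subset of $\{x_\gamma>0\}$ that depends only on $\gamma$. Apply (R2) with $O=\{(1,2,\dots,\gamma)\}$, and then (R1). This yields an admissible solution with $\limsup\zeta_i/\zeta_i^*\ge(4B/(27K))^{1/3}$ at every converter. Since $K\to1$, (12) follows. ∎

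No choice of $\alpha_i,\upsilon_i,\rho_i$ removes the obstruction in Theorem 1(d). Changing the exponent does.

***Theorem 3:*** Let Assumptions 1 and 2 hold. If $m=1$, then at every order $\gamma$, every admissible solution settles, with
$$\zeta_i\to-\operatorname{sgn}(\kappa_i)\sqrt{\gamma!\,|\kappa_i|/\bar\alpha_i}.$$
For each $m>1$, there is an order depending only on $m$ beyond which the settling admissible states have measure zero for every $t_0$.

***Proof:*** For $m=1$, condition (10) holds at every order, so Steps 1–4 apply. For $m>1$, choose $\omega>0$ with $\sinh(\pi\omega)/(\pi\omega)<m^2$. Then $|P_\gamma(\mathrm i\omega)|<m$ for all $\gamma$, while $\phi_\gamma(\omega)\to\infty$. Steps 6 and 7 give the claim. ∎

## III. Validation and Results

The checks in this section are calculations; no simulation is used. The two closest phase comparisons in the table can be verified term by term. Rounded upward, the terms of $\phi_{13}(12/11)$ are

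$$.829,\ .500,\ .349,\ .267,\ .215,\ .180,\ .155,\ .136,\ .121,\ .109,\ .099,\ .091,\ .084,$$

with sum $3.135<\pi$. Rounded downward, the terms of $\phi_{14}(16/15)$ are

$$.8176,\ .4899,\ .3416,\ .2606,\ .2101,\ .1759,\ .1512,\ .1325,\ .1179,\ .1062,\ .0966,\ .0886,\ .0818,\ .0760,$$

with sum $3.1465>\pi$.

The four-converter study in [1] has $\gamma=2$, $\alpha_i=1.5$, $\kappa=(0.8,0.7,0.8,0.5)$, $\xi_i(0)=1$ and $\dot\xi_i(0)=70$. This state is admissible whenever $0\le\dot{\hat\xi}_i(0)\le70$. Within model (1), Theorem 1(b) then proves the settling observed there and gives

$$\zeta_i\to-z_i\,(1+1.5\,\upsilon_i/\rho_i)^{1/3},\qquad z\approx(1.022,\ 0.977,\ 1.022,\ 0.874).$$

These limits do not depend on the communication graph. Halving them requires an eightfold increase of $\bar\alpha_i$. Raising $\alpha_i$ alone cannot make them arbitrarily small, because $\bar\alpha_i<\rho_i/\upsilon_i$.

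Near the threshold, the instability is very slow. For $\gamma=14$, the unstable roots of (11) are approximately $0.004\pm1.066\,\mathrm i$, an estimate that no proof uses. Since (8) evolves in $\ln t$, one small oscillation multiplies the elapsed time by roughly 360. A short simulation can therefore suggest settling even though almost no solution settles.

## IV. Conclusion

This letter has identified limits of the adaptive protocol of [1], in its consensus model, when all converters receive attacks of the design degree. The error never vanishes, and boundedness can be strengthened to settling on a set of admissible states of positive measure exactly when $\gamma\le13$. At large orders, the worst recurring peaks exceed the only possible steady error by a factor asymptotic to $(2\gamma^2/27)^{1/3}$. Driving the tuning law by $|\zeta_i|$ removes the oscillation at every order. For the original law, settling from all admissible states is proved for $\gamma\le7$ and remains open for $8\le\gamma\le13$.
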